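# Neutrality Can Be a Trap: Norm Placement Sets the Maximal Trainable Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The position of a normalization layer decides whether an untrained network guesses all classes equally often (neutrality) or mostly one class (prejudice). We determine what this implies for training. We study LayerNorm perceptrons of width $n$, trained on the cross-entropy by Langevin dynamics in the feature-learning scaling, with readout weight decay $\lambda$. With LayerNorm after the ReLU there is a sharp critical depth, $(1+o(1))\,\xi\log(1/\lambda)$ as $\lambda\to0$. Below it, the network can be trained in a time independent of $n$. Above it, every learning-rate schedule leaves the loss at chance level for a time $e^{\Omega(n)}$, on every balanced target, even when the stationary law of the dynamics has small loss. The constant $\xi$ is an explicit increasing function of the initial guessing bias, whenever that bias is finite. With LayerNorm before the ReLU, the trainable depth is at least of order $\lambda^{-1/3}$. In this setting, deep prejudice is necessary for training beyond logarithmic depth.

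## 1 Introduction

An untrained classifier need not be impartial. Its architecture alone can make it assign most inputs to one class, an effect called Initial Guessing Bias (IGB; Francazi et al., 2024). Francazi et al. (2026) showed that the order of two operations controls this effect. Layer Normalization (LN) after the ReLU gives a **neutral** network. LN before the ReLU gives a network that becomes **deeply prejudiced** with depth.

The reason to classify initial states is to predict training, and here the evidence is divided. The experiments of Francazi et al. (2026) favor neutrality. Bassi et al. (2026) argue, from the stability of the initial gradients, that the best starting point is deeply prejudiced. Neither theory follows the weights once they move.

We therefore ask: **how deep a network can be trained, given its initial guessing bias?**

We answer this for Langevin training of all layers. The table summarizes the result, with $\gamma$ the variance ratio that measures IGB.

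| Architecture | Initial state | Maximal trainable depth |
|---|---|---|
| ReLU + LN | neutral, $\gamma=0$ | $\sim3.23\log(1/\lambda)$ |
| ReLU + LN, small biases | weak prejudice, $0<\gamma<\infty$ | $\sim\xi(\gamma)\log(1/\lambda)$ |
| LN + ReLU | deep prejudice, $\gamma=\infty$ | $\ge c\lambda^{-1/3}$ |

Beyond the depths in the first two rows, a free-energy barrier proportional to the width separates the initialization from every network with small loss. Widening the network then slows training exponentially, at fixed depth and on a fixed task.

## 2 Background and Framework

**Initial State and Trainability.** Schoenholz et al. (2017) introduced the depth scale $\xi$ on which a random network forgets the correlation between two inputs. They observed empirically that the trainable depth is proportional to it. Jacot et al. (2019) showed that, at infinite width, LN after the activation makes a network chaotic, while LN before it has no effect. Their work, Xiao et al. (2020) and Agarwal et al. (2021) derive the consequences for training with a fixed kernel. Such analyses cannot exclude that feature learning repairs a poor initialization. Our lower bound excludes this.

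**Noisy Training of Wide Networks.** With one hidden layer, and under regularity assumptions, mean-field Langevin dynamics mixes at a rate independent of the width (Chewi et al., 2024). For deep networks, Tsipory et al. (2026) prove convergence by preserving a lower bound on the tangent kernel, and Vaintrob and Hänni (2026) study what the mean-field posterior can learn. First-order transitions have been found in deep linear networks with weight decay (Ziyin and Ueda, 2023) and, by physics methods, in two-layer networks (Rubin et al., 2024). We prove that a deep nonlinear network can need time exponential in its width to reach a posterior that learns, and we locate the depth at which this begins.

**Setting and Main Notation.** Inputs $x$ have law $\mu$ on the unit sphere of $\mathbb R^d$. Labels $y=y(x)\in\{\pm1\}$ are arbitrary, except that $\mathbb E y=0$. Let $P=I-\mathbf 1\mathbf 1^\top/n$ and

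$$\mathrm{LN}(z)=\frac{Pz}{\max(|Pz|,\epsilon_0\sqrt n)},$$

where $\epsilon_0\in(0,1/2]$ is a fixed numerical safeguard. We normalize to unit length, so standard Gaussian weights give the usual fan-in scaling. Starting from $h_0=x$, the two architectures are

$$\text{Activation + LN:}\qquad h_l=\Big(\alpha\,\mathrm{LN}\big(\phi(W_lh_{l-1})\big),\ \sqrt{1-\alpha^2}\Big)\in\mathbb R^{n+1},\tag{1}$$

$$\text{LN + ReLU:}\qquad h_l=\sqrt2\,\mathrm{ReLU}\big(\mathrm{LN}(W_lh_{l-1})\big)\in\mathbb R^n.\tag{2}$$

In (1), $\alpha\in(0,1]$, and the last coordinate gives the next layer a trainable bias. The case $\alpha=1$ is the bias-free network of Francazi et al. (2026). The activation $\phi$ is Lipschitz and not affine. We shift and rescale it so that $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$ for standard Gaussian $Z$. This changes only the units of $\epsilon_0$.

The logit and the loss are

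$$f(x)=\sigma\,w\cdot h_L(x),\qquad R(\theta)=\mathbb E_x\log(1+e^{-yf(x)}),\qquad\theta=(W_1,\dots,W_L,w).$$

The parameters start from the standard Gaussian law $\nu_0$. Each block $\theta_l$ then follows

$$d\theta_l=-\kappa_l(t)\big(\theta_l+\beta\nabla_lR\big)dt+\sqrt{2\kappa_l(t)}\,dB_l,\qquad\beta=bn,\quad\sigma^2=\frac1{\lambda\beta}.\tag{3}$$

This is noisy gradient flow, at temperature $1/\beta$, on $R+\frac\lambda2|\sigma w|^2+\frac1{2\beta}\sum_l\|W_l\|_F^2$. We keep $\lambda>0$ and $b\ge1$ fixed as $n$ grows, which is the feature-learning scaling of Yang and Hu (2021). A **schedule** is any deterministic choice of rates $\kappa_l(t)\in[0,1]$ that are constant between integer times.

For standard Gaussians $Z,Z'$ with correlation $\rho$, put

$$\psi(\rho)=\mathbb E\,\phi(Z)\phi(Z'),\qquad\Psi(\rho)=1-\alpha^2+\alpha^2\psi(\rho),\qquad\chi=\Psi'(1).$$

Let $\rho_*$ be the smallest fixed point of $\Psi$ in $[0,1]$, and define

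$$q=\Psi'(\rho_*),\qquad\xi=\frac1{\log(1/q)},\qquad\gamma=\frac{\rho_*}{1-\rho_*}.$$

Here $\gamma$ is the large-depth variance ratio of IGB theory (Bassi et al., 2026). It is finite exactly when $\chi>1$, and $q<1$ whenever $\chi\ne1$.

When $\chi>1$ we assume that independent inputs are rarely almost parallel:

$$\mathbb P\big(1-|x\cdot x'|\le s\big)\le Ms^p+\omega\quad(0<s\le1),\qquad p=\frac{2\log(1/q)}{\log\chi}.\tag{D}$$

Every bounded density on the sphere satisfies (D) with $\omega=0$ once $d\ge1+2p$. For bias-free ReLU + LN this means $d\ge5$. When $\chi<1$ no assumption is needed, and we set $\omega=0$.

## 3 How Norm Placement Limits the Trainable Depth

In this section $\omega=0$, and $o(1)$ refers to $\lambda\to0$.

### 3.1 Normalization After the Activation

> **Theorem 3.1 (Informal: Activation + LayerNorm).** Suppose $\chi\ne1$, $q>0$ and $L\ge(1+o(1))\,\xi\log(b/\lambda)$. For every schedule, the loss stays close to $\log2$ for a time exponential in the width.

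The formal statement, which is non-asymptotic, is Theorem C.1.

> **Theorem 3.2 (Informal: ReLU + LayerNorm).** Suppose $\chi\ne1$. For $L\le\xi\log(1/\lambda)-O(1)$, a suitable schedule reaches small loss in a time independent of the width. The stationary law has small loss up to depth of order $b$.

The formal statement is Theorem D.1.

The two depth bounds match whenever $\log b=o(\log(1/\lambda))$. For example, take $b=\log^2(1/\lambda)$. Between depths $(1+o(1))\xi\log(1/\lambda)$ and $c\log^2(1/\lambda)$, the equilibrium learns the target but training cannot reach it in subexponential time.

### 3.2 Normalization Before the Activation

> **Theorem 3.3 (Informal: LayerNorm + ReLU).** For $L\le c\lambda^{-1/3}$, a suitable schedule reaches small loss in a time independent of the width and the depth.

The formal statement is Theorem D.2.

### 3.3 Overview of Effects

**Trainable depth as a function of IGB.** Network (2) has the correlation map of Cho and Saul (2009),

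$$\Psi_0(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad\Psi_0'(\cos\vartheta)=1-\frac\vartheta\pi .$$

Network (1) with ReLU has $\Psi=1-\chi(1-\Psi_0)$ and $\chi=\alpha^2\pi/(\pi-1)$. For $\chi>1$, eliminating $\chi$ through $\Psi(\rho_*)=\rho_*$ gives

$$\frac1{\xi(\gamma)}=\log\left(1+\frac{\vartheta-\sin\vartheta}{(\pi-\vartheta)(1-\cos\vartheta)}\right),\qquad\cos\vartheta=\frac\gamma{1+\gamma}.$$

The quotient $(\vartheta-\sin\vartheta)/(1-\cos\vartheta)$ increases, because the quotient of the derivatives is $\tan(\vartheta/2)$. Hence $\xi$ increases with $\gamma$. It starts from $\xi(0)=1/\log(2-2/\pi)\approx3.23$ and grows like $3\pi\sqrt{\gamma/2}$. Only the deeply prejudiced point $\chi=1$ escapes the logarithmic limit. Placing LN before the ReLU selects the correlation map of that point without tuning.

**Origin of the barrier.** The labels enter the loss only through the vector

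$$m=\mathbb E_x[\,y\,h_L(x)\,].$$

The readout can gain at most $nb|m|^2/(8\lambda)$ in free energy from it. Under $\nu_0$, $|m|^2$ is at most roughly $q^L$. Our main estimate shows that raising it to $q^{(1-\varepsilon)L}$, which is still tiny, costs entropy $cn$ with $c$ **independent of the depth**. Beyond the critical depth, this cost exceeds the gain.

Ordinary kernel concentration is too weak for this argument. It assigns a cost of order $n\delta^2$ to a deviation $\delta$, while the gain is linear in $\delta$. We instead bound the fluctuations of each layer *relative to* the signal that remains.

## 4 Scope of the Results

The term $\omega$ in (D) allows finite training sets, with $\omega=1/N$ accounting for the diagonal. For $\lambda\ge Cb/\sqrt N$, Theorem C.1 then bounds the training loss, however overparametrized the network is.

The results concern continuous-time training with noise and weight decay. They do not cover noiseless SGD, trained LN gains, skip connections or BatchNorm, so they do not contradict the experiments of Francazi et al. (2026). The lower bound controls the loss and the predicted probabilities. It does not exclude that a negligible logit has the correct sign. The upper bounds use a schedule that trains the readout first.

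## 5 Conclusion

Under Langevin training, a finite initial guessing bias determines the maximal trainable depth of a ReLU + LN perceptron, including the leading constant. This proves, for these networks and with feature learning allowed, the proportionality observed by Schoenholz et al. (2017). It also settles the comparison of placements in this setting: the prejudiced placement can be trained to an exponentially greater depth than the neutral one.

# Appendix

## A Notation and Standard Tools

Constants $c,C>0$ never depend on $n,L,\lambda$ or $b$. We assume $n\ge L$. An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-Ce^{-cn}$. This property survives a union bound over the layers. We write $\langle v\rangle=n^{-1}\sum_iv_i$, and $\Lambda$ for the Lipschitz constant of $\phi$.

By the Hermite expansion, $\psi$ and $\Psi$ are power series with nonnegative coefficients summing to one, and $\psi(0)=0$. Thus $|\psi(\rho)|\le|\rho|$, $|\Psi(\rho)|\le\Psi(|\rho|)$ and $|\Psi'(\rho)|\le\Psi'(|\rho|)\le\chi$. If $\chi>1$, the iterates $\Psi^{\circ k}$ converge to $\rho_*$ uniformly on compact subsets of $(-1,1)$. Indeed, they enter $[-r',r']$ for any $r'>\rho_*$, and $\Psi$ is a contraction there when $r'$ is close to $\rho_*$.

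**Concentration** (Vershynin, 2018; Bakry et al., 2014).

- **(T1)** An average of $n$ independent, uniformly subexponential variables is w.o.p. within any fixed $\eta$ of its mean.
- **(T2)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It exceeds its mean by $s$ with probability at most $e^{-s^2/2K^2}$.
- **(T3)** For jointly Gaussian scalars $X,X'$ and $\Lambda$-Lipschitz $g,g'$, Gaussian interpolation gives $|\mathrm{Cov}(g(X),g'(X'))|\le\Lambda^2|\mathrm{Cov}(X,X')|$.
- **(T4)** Suppose a property holds w.o.p., uniformly, for each input or pair of inputs in a given set. By Fubini and Markov, w.o.p. it fails on a subset of mass at most $1/n$.

**A norm on vector fields.** For a vector-valued function $F$ of the input, put

$$\|F\|_2^2=\mathbb E_x|F(x)|^2,\qquad\|F\|_4^4=\mathbb E_{x,x'}\big(F(x)\cdot F(x')\big)^2.$$

These are the Schatten 2- and 4-norms of the operator $g\mapsto\mathbb E_x[gF]$ on $L^2(\mu)$. In particular, for any matrix $Q$,

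$$|\mathbb E_x[yF]|\le\|F\|_4\le\|F\|_2,\qquad\|QF\|_2\le\|Q\|_F\,\|F\|_4.\tag{4}$$

Orthogonal projections, and multiplication by scalar functions bounded by one, do not increase $\|F\|_4$.

**The diffusion.** Let $\Gamma=e^{-\beta(R-\log2)}\nu_0$. This is a finite measure with positive continuous density. On each unit time interval, we interpret (3) as the conservative $\Gamma$-reversible diffusion with Dirichlet form $\sum_l\kappa_l\int|\nabla_lg|^2d\Gamma$ (Fukushima et al., 2011). Write $\nu_t$ for the law of $\theta_t$. We use two standard facts (Bakry et al., 2014).

- **(T5)** Start the process from $\Gamma$, and let $g$ be bounded and locally Lipschitz. By the spectral theorem, the increment of $g$ over one unit interval has squared $L^2$ norm at most $2\int|\nabla g|^2d\Gamma$.
- **(T6)** The free energy $\mathcal F(\nu)=\mathbb E_\nu R+\beta^{-1}\mathrm{KL}(\nu\|\nu_0)$ is minimized by the stationary law $\bar\Gamma\propto\Gamma$. Moreover, $\mathcal F(\nu_t)$ is nonincreasing under every schedule.

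## B Activation + LN: The Cost of Transmitting the Labels

In Appendices B and C, $q$ may be any number in $(0,1)$ with $q\ge\Psi'(\rho_*)$, provided (D) is read with that $q$. This covers $\Psi'(\rho_*)=0$ and data of lower dimension.

> **Proposition B.1.** Consider network (1) with $\chi\ne1$, and assume (D) if $\chi>1$. For every $\varepsilon\in(0,1)$ there are $c_1>0$ and $C_1\ge1$ such that
> $$\nu_0\big(|m|^2>\delta\big)\le C_1e^{-c_1n},\qquad\delta:=C_1\Big(q^{(1-\varepsilon)L}+\sqrt{\omega+1/n}\Big).$$

Below, $W$ is the Gaussian matrix of one layer, and the subscript $+$ denotes the output of that layer.

### B.1 One Pair of Inputs

> **Lemma B.2.** Fix $\eta>0$. Uniformly over unit vectors $h,h'$ with $\rho=h\cdot h'$, w.o.p. the outputs are unit vectors and their inner product satisfies
> $$|\rho_+-\Psi(\rho)|\le\eta,\qquad1-|\rho_+|\ge(1-\eta)\big(1-\Psi(|\rho|)\big),\qquad1-\rho_+\le(1+\eta)\big(1-\Psi(\rho)\big).$$

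*Proof.* The variables $X_\pm=\phi(Z)\pm\phi(Z')$ are centered and uncorrelated. Their variances are $2(1\pm\psi(\rho))\ge2(1-|\rho|)$.

Each has subgaussian norm at most $C$ times its standard deviation. To see this, fix $e\in\{\pm1\}$ and consider $e\rho\in[0,1]$. If the variance is positive at $\rho=e$, it is bounded below on this interval, and the claim follows. Otherwise $\phi(ez)=\mp\phi(z)$. Then $|X_\pm|\le\Lambda|Z'-eZ|$, and $Z'-eZ$ has variance $2(1-|\rho|)$.

Put $A=P\phi(Wh)/\sqrt n$ and $A'=P\phi(Wh')/\sqrt n$. Apply (T1) to the first and second moments of the standardized $X_\pm$, omitting any that vanishes identically. W.o.p., for all real $s,s'$, the quantity $|sA+s'A'|^2$ is within a factor $1\pm\eta$ of $s^2+s'^2+2ss'\psi(\rho)$. In particular, for small $\eta$ the safeguard in LN is inactive.

Let $\hat\rho$ be the cosine between $A$ and $A'$. Taking $s=1/|A|$ and $s'=\pm1/|A'|$ gives

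$$1\pm\hat\rho\ge\frac{1-\eta}{1+\eta}\big(1\pm\psi(\rho)\big).$$

Also $2(1-\hat\rho)|A||A'|\le|A-A'|^2$, so $1-\hat\rho\le\frac{1+\eta}{1-\eta}(1-\psi(\rho))$. Since $\rho_+=1-\alpha^2+\alpha^2\hat\rho$, all three claims follow after reducing $\eta$. ∎

### B.2 Node Centers

We subtract the part of the representation that all inputs share. For this we use a finite-width version of the node centers of IGB theory. Set $u_0=0$. Given $u$, let $\zeta=Wu$ and define

$$\Phi_i=\mathbb E_Z\,\phi\big(\zeta_i+\sqrt{1-|u|^2}Z\big),\qquad\Phi_i^{(2)}=\mathbb E_Z\,\phi\big(\zeta_i+\sqrt{1-|u|^2}Z\big)^2,$$

$$\tau_\circ^2=\langle\Phi^{(2)}\rangle-\langle\Phi\rangle^2,\qquad u_+=\Big(\frac{\alpha P\Phi}{\tau_\circ\sqrt n},\ \sqrt{1-\alpha^2}\Big).$$

Since $\Phi_i^{(2)}>\Phi_i^2$, we always have $|u_l|<1$. If $\alpha=1$, then $u_l=0$ for all $l$, and $\rho_*=0$. If $\alpha<1$, then $|u_l|^2\ge1-\alpha^2$ for $l\ge1$.

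For unit $h$ and $z=Wh$, we have $\mathbb E[\phi(z_i)\Phi_i]=\psi(h\cdot u)$ and $\mathbb E\Phi_i^2=\psi(|u|^2)$. Also $\mathbb E\Phi_i=0$ and $\mathbb E\Phi^{(2)}_i=1$. By (T1), w.o.p.

$$|h_+\cdot u_+-\Psi(h\cdot u)|\le\eta,\qquad\big||u_+|^2-\Psi(|u|^2)\big|\le\eta.\tag{5}$$

Let $v(x)$ be the component of $h(x)$ orthogonal to $u$, and let $a(x)=u\cdot(h(x)-u)$. We track

$$S=\|v\|_4,\qquad U=\|a\|_2.$$

We have $h=u+(a/|u|^2)u+v$, where the middle term is absent if $u=0$. Since $\mathbb Ey=0$, (4) gives

$$|m|\le S_L+CU_L.\tag{6}$$

### B.3 The Whole Dataset Through One Layer

> **Lemma B.3.** Let $\chi>1$. There is $C_2$ such that, for every $\eta>0$, the following holds for all sufficiently small $r>0$. Condition on the first $l\ge1$ layers, and suppose $\big||u|^2-\rho_*\big|\le r$. Let
> $$G=\{x:\ |h(x)|=1,\ |h(x)\cdot u-\rho_*|\le r\}.$$
> Let $\omega'\ge1/n$ bound both $\mu(G^c)$ and the mass of pairs with $|h(x)\cdot h(x')-\rho_*|>r$. Then w.o.p.
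> $$S_+\le(\sqrt q+\eta)S+C_2U+C\omega'^{1/4},\qquad U_+\le(q+\eta)U+\eta S+C\omega'^{1/4}.$$

*Proof.* Take $r\le\eta$ small. We prove the bounds with $O(\eta)$ in place of $\eta$. Apart from those in the probability estimates, constants in this proof do not depend on $\eta$.

The restriction $W^\perp$ of $W$ to $u^\perp$ is independent of $\zeta$. Write $\bar{\mathbb E}$ for expectation given $\zeta$, and restrict to $|\zeta|\le2\sqrt n$, which holds w.o.p. Then $|\Phi|\le C\sqrt n$. For $x\in G$,

$$z(x)=Wh(x)=\big(1+a(x)/|u|^2\big)\zeta+W^\perp v(x),\qquad\Big||v(x)|-\sqrt{1-|u|^2}\Big|\le C|a(x)|.\tag{7}$$

The inequality uses $|h(x)|=1$ and the fact that $|u|$ is bounded away from $1$. Decompose

$$\phi(z(x))=\Phi+D(x)+\Xi(x),\qquad\Xi=\phi(z)-\bar{\mathbb E}\phi(z).$$

By (7), $|D_i(x)|\le C|a(x)|(1+|\zeta_i|)$. Hence

$$\|D\mathbf 1_G\|_2\le C\sqrt n\,U.\tag{8}$$

**Step I: Dense → Activation.** Fix $x,x'\in G$ such that $\rho=h(x)\cdot h(x')$ is within $r$ of $\rho_*$, and put $k=v(x)\cdot v(x')$. By (T3),

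$$\bar{\mathbb E}\,\Xi_i(x)\Xi_i(x')=kJ_i,\qquad|J_i|\le\Lambda^2,$$

where we take $J_i=0$ if $k=0$. The $J_i$ are i.i.d. functions of the $\zeta_i$, and

$$k\,\mathbb EJ_i=\psi(\rho)-\psi(\rho-k).$$

Here $\rho-k=(h(x)\cdot u)(h(x')\cdot u)/|u|^2=\rho_*+O(r)$. When $u=0$, it equals $0=\rho_*$. The mean value theorem gives $\alpha^2|\mathbb EJ_i|\le q+O(\eta)$.

By (T1) and (T4), w.o.p. $\alpha^2|\langle J\rangle|\le q+O(\eta)$ outside a set of pairs of mass $C\omega'$. Given $\zeta$, the coordinates $\Xi_i$ are independent and have bounded fourth moments. Therefore $Y=\alpha\|\Xi\mathbf 1_G\|_4/\sqrt n$ satisfies

$$\bar{\mathbb E}Y^4\le(q+O(\eta))^2S^4+C\omega'.$$

By (4), changing $W^\perp$ by $Q$ changes $Y$ by at most

$$\Lambda\|Qv\|_2/\sqrt n\le\Lambda S\,\|Q\|_F/\sqrt n .$$

This Lipschitz constant is proportional to $S$, which is the key point. By (T2), a deviation of size $\eta S$ has probability at most $e^{-\eta^2n/2\Lambda^2}$, however small $S$ is. Thus w.o.p.

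$$Y\le(\sqrt q+O(\eta))S+C\omega'^{1/4}.\tag{9}$$

**Step II: the LN statistics.** With products taken coordinatewise, define

$$A(x)=\big(\langle\phi(z)\Phi\rangle,\ \langle\phi(z)^2\rangle,\ \langle\phi(z)\rangle\big),\qquad A^\circ=\big(\langle\Phi^2\rangle,\ \langle\Phi^{(2)}\rangle,\ \langle\Phi\rangle\big).$$

By (7), $\bar{\mathbb E}A(x)-A^\circ$ is an average of i.i.d. terms bounded by $C|a(x)|(1+\zeta_i^2)$. Its mean is

$$\Delta(x)=\big(\psi(h(x)\cdot u)-\psi(|u|^2),\ 0,\ 0\big).$$

By (T1) and (T4), w.o.p. there is $G'\subset G$ with $\mu(G\setminus G')\le1/n$ on which:

- $|\bar{\mathbb E}A(x)-A^\circ-\Delta(x)|\le\eta|a(x)|$;
- $A(x)$, $\bar{\mathbb E}A(x)$ and $A^\circ$ are within $O(\eta)$ of $(\psi(\rho_*),1,0)$.

Now consider the $L^2(G,\mu)$ norms of

$$A_1-\bar{\mathbb E}A_1,\qquad\sqrt{A_2}-\sqrt{\bar{\mathbb E}A_2},\qquad A_3-\bar{\mathbb E}A_3.$$

By (4), each norm is $CS/\sqrt n$-Lipschitz in $W^\perp$. Each has conditional mean at most $C/\sqrt n$, by the variance bound in (T2) at fixed $x$. For the middle one we also use $0\le\sqrt{\mathbb EX^2}-\mathbb EX\le\sqrt{\mathrm{Var}X}$ for $X\ge0$. So w.o.p. each is at most $\eta S+C/\sqrt n$.

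On $G'$, both $A_2$ and $\bar{\mathbb E}A_2$ are bounded. It follows that $E=A-A^\circ-\Delta$ satisfies

$$\|E\mathbf 1_{G'}\|_2\le O(\eta)(S+U)+C/\sqrt n.\tag{10}$$

**Step III: Activation → LN.** On $G'$ the normalizer $\tau(x)=\sqrt{A_2-A_3^2}$ is $1+O(\eta)$, and $|\tau(x)-\tau_\circ|\le C|E(x)|$. Moreover,

$$h_+-u_+=\frac\alpha{\sqrt n}\left(\frac{P(\Xi+D)}{\tau(x)}+\Big(\frac1{\tau(x)}-\frac1{\tau_\circ}\Big)P\Phi,\ \ 0\right).$$

Off $G'$ we have $|h_+-u_+|\le2$. Since $v_+$ is a projection of $h_+-u_+$, estimates (8)–(10) give the bound on $S_+$.

For $U_+$, put

$$\Theta(A)=\frac{A_1-A_3A_3^\circ}{\tau_\circ\sqrt{A_2-A_3^2}}.$$

On $G'$ we have $a_+(x)=\alpha^2\big(\Theta(A(x))-\Theta(A^\circ)\big)$. Along the segment between these two arguments, $\partial_1\Theta=1+O(\eta)$ and the other derivatives are bounded. Hence

$$|a_+(x)|\le(q+O(\eta))|a(x)|+C|E(x)|.$$

Off $G'$ we have $|a_+|\le2$. Now (10) gives the bound on $U_+$. ∎

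### B.4 Proof of Proposition B.1

**Case $\chi<1$.** Here $\rho_*=1$, so $q\ge\chi$, and $1-\Psi(\rho)\le\chi(1-\rho)$. By Lemma B.2, w.o.p. $1-\rho_L\le2q^{(1-\varepsilon)L}$ for each pair, where $\rho_l=h_l(x)\cdot h_l(x')$. Since $\mathbb Ey=0$,

$$|m|^2=\mathbb E_{x,x'}[yy'(\rho_L-1)]\le\mathbb E_{x,x'}(1-\rho_L).$$

Now apply (T4).

**Case $\chi>1$.** We fix the parameters in the following order.

1. Put $K=C_2/(\sqrt q-q)$. Choose $\eta$ with $\sqrt q+(K+1)\eta\le q^{(1-\varepsilon)/2}$, and take $r<1-\rho_*$ from Lemma B.3.
2. Put $\chi_1=\chi^{1-\varepsilon/2}$. Choose $\eta'>0$ and $0<r_1\le1-\rho_*-r$ with $(1-\eta')(1-\Psi(1-s))\ge\chi_1s$ for $0\le s\le r_1$.
3. Choose $l_0\ge1$ with $|\Psi^{\circ l_0}(\rho)-\rho_*|\le r/2$ whenever $|\rho|\le1-r_1$.
4. Reduce $\eta'$ so that $\eta'\sum_{j<l_0}\chi^j\le r/2$.

Apply Lemma B.2 and (5) with tolerance $\eta'$ at every layer. For a given pair, w.o.p. the quantity $s_l=1-|\rho_l|$ satisfies $s_{l+1}\ge\chi_1\min(s_l,r_1)$. If $s_0>\chi_1^{-k}$, it follows that $s_k\ge r_1$, and therefore $|\rho_{k+l_0}-\rho_*|\le r$.

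The sequences $h_l\cdot u_l$ and $|u_l|^2$ start at $0$. Up to layer $l_0$ they stay within $r/2$ of $[0,\rho_*]$. By induction over windows of $l_0$ layers, they are within $r$ of $\rho_*$ for all $l\ge l_0$.

We now use (T4), (D) and $\chi^{-p}=q^2$. W.o.p. the hypotheses of Lemma B.3 hold for all $l_0\le l<L$, with

$$\omega'_l=Cq^{(2-\varepsilon)l}+\omega+C/n.$$

By the choice of $K$, the quantity $T_l=S_l+KU_l$ then satisfies, w.o.p.,

$$T_{l+1}\le q^{(1-\varepsilon)/2}\,T_l+C\omega_l'^{1/4}.$$

Since $T_{l_0}\le C$, summing the geometric series gives

$$T_L\le Cq^{(1-\varepsilon)L/2}+C(\omega+1/n)^{1/4}.$$

Together with (6), this proves the claim. Depths $L<l_0$ are covered by enlarging $C_1$. ∎

## C Activation + LN: The Barrier

We now state Theorem 3.1 formally. Let $p_t(x)=1/(1+e^{-f(x)})$ be the predicted probability at time $t$.

> **Theorem C.1 (Activation + LN).** In the setting of Proposition B.1, there are $c,C$ such that the following holds whenever $n\ge CL$, $b\ge1$ and $b\delta\le c\lambda$. For every schedule, with probability at least $1-C/\sqrt n$,
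> $$R(\theta_t)\ge\log2-\varepsilon\quad\text{and}\quad\mathbb E_x\big(2p_t(x)-1\big)^2\le4\varepsilon\qquad\text{for all integers }0\le t\le e^{cn}.$$

*Proof.* We use a bottleneck argument, in the spirit of the free-energy wells of Ben Arous et al. (2020). The starting point is the identity

$$R-\log2=-\tfrac12\sigma\,w\cdot m+\mathbb E_x\log\cosh(f/2).\tag{11}$$

**Step I: the bottleneck is narrow.** Define

$$g=\min\big\{1,\ (|m|/\sqrt\delta-1)_+\big\}.$$

This depends only on the hidden weights. Its gradient vanishes almost everywhere outside $\{\delta<|m|^2\le4\delta\}$. On that set, (11) gives

$$\mathbb E_w\,e^{-\beta(R-\log2)}\le e^{\beta^2\sigma^2|m|^2/8}\le e^{nb\delta/2\lambda}.$$

The map LN is $1/(\epsilon_0\sqrt n)$-Lipschitz and $|h_l|\le1$. Hence

$$\big|\nabla_{W_l}|m|\big|\le C\prod_{k>l}\frac{C\|W_k\|_{\rm op}}{\sqrt n},$$

and so $\mathbb E_{\nu_0}\big|\nabla|m|\big|^4\le C^L$. Since $\delta\ge n^{-1/2}$, Cauchy–Schwarz and Proposition B.1 give

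$$\int|\nabla g|^2d\Gamma\le\sqrt n\,C^L\,e^{nb\delta/2\lambda-c_1n/2}\le e^{-c_1n/4},$$

for suitable $c$ and $C$ in the hypotheses.

Now start the process from $\Gamma$. By (T5) and the triangle inequality, the paths with $|m|^2\le\delta$ at time $0$ and $|m|^2\ge4\delta$ at integer time $t$ have measure at most

$$2t^2e^{-c_1n/4}.\tag{12}$$

**Step II: inside the bottleneck, predictions are uninformative.** Let

$$E_1=\{|m|^2\le4\delta,\ \sigma w\cdot m\ge2\varepsilon\},\qquad E_2=\{R\ge\log2+\varepsilon\}.$$

On $E_1$, (11) bounds the density $d\Gamma/d\nu_0$ by $e^{\beta\sigma w\cdot m-\beta\varepsilon}$. For $c\le\varepsilon/4$ we obtain

$$\Gamma(E_1)\le e^{2\beta\delta/\lambda-\beta\varepsilon}\le e^{-\varepsilon n/2},\qquad\Gamma(E_2)\le e^{-\varepsilon n}.\tag{13}$$

Suppose $|m|^2\le4\delta$ and neither event occurs. Then (11) gives $R\ge\log2-\varepsilon$ and $\mathbb E_x\log\cosh(f/2)\le2\varepsilon$. Both conclusions follow, because $2p_t-1=\tanh(f/2)$ and $\tanh^2\le2\log\cosh$.

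**Step III: the Gaussian initialization.** Put $c'=\min(c_1,\varepsilon)/10$ and

$$I=\{|m|^2\le\delta,\ \beta(R-\log2)\le c'n\}.$$

Fix hidden weights with $|m|^2\le\delta$. By (11) and $\log\cosh s\le s^2/2$,

$$\mathbb E_w\,\beta(R-\log2)_+\le\tfrac12\sqrt{\beta\delta/\lambda}+\frac1{8\lambda}\le C\sqrt n.$$

The last step uses $1/\lambda\le c/\delta\le c\sqrt n$. Markov's inequality and Proposition B.1 give $\nu_0(I^c)\le C/\sqrt n$.

On $I$ we have $\nu_0\le e^{c'n}\Gamma$. By (12), (13) and the invariance of $\Gamma$, the probability of failure at some integer time $t\le T$ is at most

$$\frac C{\sqrt n}+(T+1)\,e^{c'n}\big(2T^2e^{-c_1n/4}+2e^{-\varepsilon n/2}\big).$$

Take $T=e^{cn}$ with $c$ small. ∎

## D ReLU Networks: When Training Succeeds

Say that a network *learns by time $t_0$* if $\mathbb E R(\theta_t)\le\varepsilon$ for all $t\ge t_0$ under the following schedules. Until $t_0$, the readout has rate $1$ and the hidden layers have rate $0$. Afterwards all rates are arbitrary. In this appendix, constants may also depend on $\mu$ and on the labels.

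The next two statements are the formal versions of Theorems 3.2 and 3.3.

> **Theorem D.1 (ReLU + LN).** Consider network (1) with ReLU, $\chi\ne1$ and $q=\Psi'(\rho_*)$. If $\chi>1$, assume (D) with $\omega=0$. For every $\varepsilon\in(0,1)$ there are $c,C$ such that, for $\lambda\le c$, $b\ge1$, $L\ge3$ and all sufficiently large even $n$:
>
> (a) if $L\le\xi\log(1/\lambda)-C$, the network learns by time $\lceil\log(4/\varepsilon)\rceil$;
>
> (b) if $L\ge(1+\varepsilon)\,\xi\log(b/\lambda)+C$, the conclusion of Theorem C.1 holds;
>
> (c) if $L\le cb$, the stationary law satisfies $\mathbb E_{\bar\Gamma}R\le\varepsilon$.

> **Theorem D.2 (LN + ReLU).** Consider network (2), or network (1) with ReLU and $\chi=1$. For every $\varepsilon\in(0,1)$ there is $c$ such that, for $b\ge1$, $3\le L\le c\lambda^{-1/3}$ and all sufficiently large $n$, the network learns by time $\lceil\log(4/\varepsilon)\rceil$.

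Part (b) is Theorem C.1 applied with $\varepsilon/(1+\varepsilon)$. We prove the remaining claims.

### D.1 Learning Below the Critical Depth

Let $K_l$ be the integral operator on $L^2(\mu)$ with kernel $\Psi^{\circ l}(x\cdot x')$. In Theorem D.2, $\Psi=\Psi_0$.

**Step I: a target of finite norm.** For ReLU, $\Psi$ has positive coefficients in degree $1$ and in every positive even degree. So $\Psi^{\circ2}$ has positive coefficients in every positive degree.

A function in the null space of $K_2$ is therefore orthogonal to all homogeneous polynomials of positive degree. These include $|x|^2=1$, so the function vanishes. Thus $K_2^{1/2}$ has dense range.

The loss is $1$-Lipschitz in the logit. Approximating a large multiple of $y$, we find $f^\star=K_2^{1/2}g$ with loss at most $\varepsilon/4$. Put $B=\|g\|_2$.

**Step II: the price of depth.** Let

$$A_L=\big(\Psi^{\circ(L-2)}\big)'(0)=\prod_{k=0}^{L-3}\Psi'\big(\Psi^{\circ k}(0)\big).$$

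Expanding $\Psi^{\circ(L-2)}$ and using the Schur product theorem gives $K_L\succeq A_LK_2$. Hence $f^\star=K_L^{1/2}g_L$ for some $g_L$ with $\|g_L\|_2^2\le B^2/A_L$.

If $\chi\ne1$, convexity gives $0\le\rho_*-\Psi^{\circ k}(0)\le q^k$. The derivative $\Psi'$ is positive and Hölder continuous on $[0,1]$. Therefore

$$A_L\ge cq^L.\tag{14}$$

If $\Psi=\Psi_0$, write $\Psi^{\circ k}(0)=\cos\vartheta_k$, with $\vartheta_0=\pi/2$. The decay $\vartheta_k\sim3\pi/k$ is known (Hayou et al., 2019), and we need an explicit version. We have

$$(\vartheta_k-\vartheta_{k+1})\sin\vartheta_k\ge\cos\vartheta_{k+1}-\cos\vartheta_k=\frac{\sin\vartheta_k-\vartheta_k\cos\vartheta_k}\pi.$$

Since $1-\vartheta\cot\vartheta\ge\vartheta^2/3$, this gives $1/\vartheta_{k+1}\ge1/\vartheta_k+1/(3\pi)$. So $\vartheta_k\le3\pi/(k+6)$, and

$$A_L\ge\prod_{k=0}^{L-3}\frac{k+3}{k+6}\ge L^{-3}.\tag{15}$$

**Step III: finite width.** Let $\hat K$ be the operator with kernel $h_L(x)\cdot h_L(x')$. By the law of large numbers, applied layer by layer, this bounded kernel converges in probability to $\Psi^{\circ L}(x\cdot x')$. Hence $\|\hat K-K_L\|\to0$, and so $\|\hat K^{1/2}-K_L^{1/2}\|\to0$, in probability.

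By polar decomposition, $\hat K^{1/2}g_L=w^\star\cdot h_L$ for a vector $w^\star$ that depends on the hidden weights. It satisfies

$$|w^\star|^2\le B^2/A_L,\qquad\mathbb E\,\|w^\star\cdot h_L-f^\star\|_2\to0.\tag{16}$$

**Step IV: the dynamics.** With the hidden weights fixed, $\beta R+|w|^2/2$ is $1$-strongly convex in $w$. By the Bakry–Émery criterion, the excess of the conditional free energy over its minimum decays at least like $e^{-2t}$.

That minimum is nonnegative. We bound it above with the trial law $\mathcal N(w^\star/\sigma,I)$, whose entropy term is $\lambda|w^\star|^2/2$. Since $\sigma\to0$ and $\mathcal F(\nu_0)\to\log2$, (16) gives

$$\mathcal F(\nu_{t_0})\le e^{-2t_0}+\frac\varepsilon4+\frac{\lambda B^2}{2A_L}+o(1).$$

Take $t_0=\lceil\log(4/\varepsilon)\rceil$. By (14) or (15), the depth assumption makes the third term at most $\varepsilon/4$. By (T6), $\mathbb ER(\theta_t)\le\mathcal F(\nu_t)\le\varepsilon$ for all $t\ge t_0$. This proves Theorem D.1(a) and Theorem D.2. ∎

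### D.2 Learning at Equilibrium

By (T6), $\mathbb E_{\bar\Gamma}R\le\mathcal F(\nu)$ for every law $\nu$. We construct one under which a single direction carries the label through the network.

Choose $H$ with $e^{-H\alpha/2}\le\varepsilon/5$, and keep $W_1,W_2$ standard Gaussian. Apply Steps I and III at depth $2$ to approximate $2y$. This gives $w^\star(W_1,W_2)$ with $|w^\star|\le C$, such that $y\,w^\star\cdot h_2(x)\ge1$ except with probability at most $\varepsilon/(5(1+H))$ over $x$ and the weights.

Fix $s\in\{\pm1\}^n$ with zero sum, and let $\hat s=(s/\sqrt n,0)$. With independent standard Gaussian $G_l$, set

$$W_3=G_3+12\,s\,w^{\star\top},\qquad W_l=G_l+\frac{24}\alpha\,s\,\hat s^\top\quad(3<l\le L),\qquad w=G_{L+1}+\frac H\sigma\,\hat s.$$

By the chain rule for relative entropy,

$$\beta^{-1}\mathrm{KL}(\nu\|\nu_0)\le\frac{CL}b+\frac{\lambda H^2}2.$$

Consider an input with $y\,w^\star\cdot h_2\ge1$. At each layer $l\ge3$, its pre-activation has the form $z=\tau s+G_lh_{l-1}$, and w.o.p. $|G_lh_{l-1}|\le2\sqrt n$. Since $P\,\mathrm{ReLU}(\tau s)=\tau s/2$, the vector $P\,\mathrm{ReLU}(z)$ is within $2\sqrt n$ of $\tau s/2$. If $y\tau\ge12$, the safeguard is inactive and

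$$y\,\hat s\cdot h_l\ge\alpha\,\frac{6-2}{6+2}=\frac\alpha2.$$

This gives $y\tau\ge12$ at the next layer. The condition holds at layer $3$, so by induction $y\,\hat s\cdot h_L\ge\alpha/2$.

The logit differs from $H\,\hat s\cdot h_L$ by a centered Gaussian of variance at most $\sigma^2\to0$. Such inputs therefore have expected loss at most $\varepsilon/5+o(1)$, and all others have expected loss at most $1+H+o(1)$. Thus

$$\mathcal F(\nu)\le\frac{2\varepsilon}5+\frac{CL}b+\frac{\lambda H^2}2+o(1).$$

This is at most $\varepsilon$ when $L\le cb$, $\lambda\le c$ and $n$ is large, which proves Theorem D.1(c). ∎
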